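# Sharp Length Rates for Mode-Coupled Flow Matching

Claude

*Autonomous unpublished manuscript*

| Variant | Shortest flow with $m$ modes | Mode width that attains it |
|---|---|---|
| Velocity conditioned on the mode | $\asymp m^{-1/d}$ | $m^{-1/d}$ |
| Hard assignment | $\asymp m^{-4/(3d)}$ | $m^{-2/(3d)}$ |
| Soft assignment | $\sim C_q\, m^{-2/d}\log m$ | $m^{-1/d}\sqrt{\log m}$ |
| Any assignment, any mode shape | $\asymp m^{-2/d}$ | $m^{-1/d}$ |

Table 1. Optimal expected trajectory length for a fixed smooth target $q$ on $\mathbb R^d$. The constant $C_q$ is given in Theorem 3.2.

## Abstract

Mixture-Modeling Flow Matching (MM-FM) starts from a Gaussian mixture and pairs each data point with noise from a nearby mode. It has hard, soft and mode-conditioned variants, which agree when the modes are far apart. We ask how short its trajectories can become when the target is fixed and the number $m$ of modes grows. The three variants then have three different optimal exponents: $1/d$ with mode conditioning, $4/(3d)$ with hard assignment, and $2/d$ with soft assignment. No coupling through $m$ modes improves on the last exponent. For soft assignment we find the exact asymptotics, $C_q\,m^{-2/d}\log m$, in every dimension. The constant is explicit for $d=1,8,24$. Asymptotically optimal means spread uniformly over the support of the target, and for $d=8$ they locally form the $E_8$ lattice.

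## 1. Introduction

Flow matching [3, 4, 5] leaves the source distribution and its coupling with the data to the user. Luo et al. [1] choose a Gaussian mixture source and couple each data point to the modes responsible for it. Their theory treats a target made of $m$ separated affine copies of one shape, with one source mode per copy. It bounds the length of the flow by a multiple of the average mode width.

Their experiments point to a different regime. Quality keeps improving up to 8192 modes, well beyond the number of classes. Once several modes share a cluster they overlap, and three design choices begin to matter: **(1)** whether points are assigned to the nearest mode or by posterior responsibility; **(2)** whether the velocity field receives the mode index; and **(3)** how wide the modes are. This leads to our question: *for a fixed target, how short can a flow with $m$ modes be, and which design attains that length?*

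Quantization suggests the answer $m^{-1/d}$, because the two ends of a training pair cannot be closer than this on average. However, the velocity field averages all training segments through a point, and segments from overlapping modes can cancel. We determine how much cancellation each design permits.

Our contributions are: (1) **proving** matching upper and lower bounds for all four rows of Table 1 (Theorem 3.1); (2) **computing** the exact asymptotics for soft assignment and describing the optimal mixtures (Theorem 3.2); and (3) **identifying** the leading term of the flow for narrow mixtures that fit the target well (Theorem 3.3).

## 2. Technical Background and Related Work

### 2.1. Flows from Mode Couplings

**Length.** An *$m$-mode coupling* is a triple $(K,Z_0,Z_1)$ in which $K$ takes at most $m$ values, $Z_1\sim q$, $\mathbb E|Z_0|<\infty$, and $Z_0,Z_1$ are independent given $K$. Put $V=Z_1-Z_0$ and $Z_t=Z_0+tV$, and let $\rho_t$ be the law of $Z_t$. The flow matching velocity is $u_t(z)=\mathbb E[V\mid Z_t=z]$, and its *flux* is $j_t=u_t\rho_t$. As in [1], the length is

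$$\mathrm{Len}=\int_0^1\mathbb E|u_t(Z_t)|\,dt=\int_0^1\|j_t\|_1\,dt. \tag{2.1}$$

For measures, $\|\cdot\|_1$ is the total variation norm. When the sampling ODE is well posed, (2.1) is the expected length of its trajectories. The *mode-conditioned length* is defined in the same way from $\mathbb E[V\mid Z_t,K]$.

**Hard and soft assignment.** Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and write

$$\nu=\sum_kc_k\delta_{\mu_k},\qquad p=\nu*\phi_\sigma,\qquad Z_0=\mu_K+\sigma G,$$

where $G$ is standard normal and independent of $(K,Z_1)$. In a *hard coupling*, $\mu_K$ is the mean nearest to $Z_1$ and $c_k=\mathbb P(K=k)$. In a *soft coupling*,

$$\mathbb P(K=k\mid Z_1=x)=w_k(x)=\frac{c_k\phi_\sigma(x-\mu_k)}{p(x)},\qquad \int w_k\,q=c_k. \tag{2.2}$$

The second condition makes $Z_0\sim p$, which is the law that the MM-FM sampler starts from. It is the first-order condition for the weights to maximize $\int q\log p$, so it holds for maximum likelihood weights.

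**Optimal lengths.** Let $\mathcal L_m^{\rm hard}$ and $\mathcal L_m^{\rm soft}$ be the infima of (2.1) over all hard and all soft couplings with at most $m$ modes, with any means and any $\sigma>0$. Let $\mathcal L_m^{\rm all}$ be the infimum over all $m$-mode couplings. Let $\mathcal L_m^{\rm cond}$ be the infimum of the mode-conditioned length over $m$-mode couplings with Gaussian source modes, allowing any covariances and any assignment rule.

### 2.2. Quantization, Mixtures and Sphere Packing

**Quantization.** Our $m$-mode couplings are the factored couplings of Forrow et al. [8]. The scale $m^{-1/d}$ is that of Zador's theorem, under which optimal code points follow a power of the target density [9].

**Gaussian mixtures.** Sums of Gaussians on a fine lattice reproduce smooth functions up to small periodic errors, which we call *ripples* [10]. Correcting the mixing density by derivatives of the target is also standard [11]. Ma, Wu and Yang [12] find, up to constant factors, the number of components needed to approximate one-dimensional location mixtures. These works measure density error and do not involve a flow.

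**Sphere packing.** Cohen, Cohn and Viazovska [16] apply the Cohn–Elkies bound [13] in Fourier space to show that the $E_8$ and Leech lattices have the largest spectral gap among point processes of a given intensity. Proposition 3.4 below is their argument, with one application of Cauchy–Schwarz added to allow unequal weights.

### 2.3. Similar but Different Works

Mixture sources appear in [1, 2, 6, 7]. The closest length bound is Theorem 3.1 of [1]. It requires disjoint modes, and for targets of bounded density its right-hand side is at least of order $m^{-1/d}$. Ducotterd, El Rawas and Unser [2] use exactly the soft coupling (2.2). They identify its assignment rule with an entropic transport plan and sample with the mode-conditioned field. Boïté, Delon and Nadjahi [17] prove rates for a different resource, the batch size of minibatch transport. We know of no earlier sharp rate in $m$ for the length of a mode-coupled flow.

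*Remark:* The idea that a local symmetric coupling has a mean displacement proportional to the score is familiar from Tweedie's formula and from low-temperature Schrödinger bridges [18]. Our question is what it costs to obtain this cancellation from finitely many modes.

## 3. Method

### 3.1. A Solvable Example

Suppose that $Z_1$ is drawn from $p$ instead of $q$, and that $K$ and $Z_0$ are then drawn by the soft rule. We call this the *reference coupling* and mark its quantities with a star. Under it, $Z_1=\mu_K+\sigma G'$ with $K,G,G'$ independent. Put $r_t^2=t^2+(1-t)^2$. Then $Z_t$ has density $p_t=\nu*\phi_{r_t\sigma}$, and Gaussian regression gives

$$\mathbb E^*[V\mid Z_t,K]=\frac{2t-1}{r_t^2}(Z_t-\mu_K),\qquad j_t^*=(1-2t)\,\sigma^2\nabla p_t. \tag{3.1}$$

Each mode contracts until $t=1/2$ and then expands. The conditioned length is $(2-\sqrt2)\,\sigma\,\mathbb E|G|$, even though source and target agree. The unconditioned length is only of order $\sigma^2$, provided that $\|\nabla p_t\|_1$ stays bounded. We should therefore use the narrowest modes for which the contracted mixture $p_{1/2}$ still has negligible ripples.

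### 3.2. Our Construction

Write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. Let $B_a$ be the open ball of radius $a$ about the origin, and $\omega_d=|B_1|$. Let $\mathcal B$ be the set of functions $f$ with $\hat f\in C_c^\infty(B_1)$. A *cubature* is a positive measure $\lambda$ on $\mathbb R^d$ such that

$$\int f\,d\lambda=\int f\,dx\qquad\text{for all }f\in\mathcal B.$$

For example, if the dual of a lattice has minimal distance at least $1$, then Poisson summation makes the lattice, with equal weights, a cubature. A *stationary cubature* is a random cubature whose law is translation invariant. Its *intensity* is the expected number of support points per unit volume. Define

$$\theta_d=\inf\{\text{intensity of }\lambda:\ \lambda\text{ is a stationary cubature}\}.$$

For $0<\sigma<1$ we always write

$$L=\log(1/\sigma),\qquad b=\frac{\sqrt L}{\pi\sigma}. \tag{3.2}$$

At frequency $b$, the midpoint kernel $\phi_{\sigma/\sqrt2}$ damps a ripple by exactly the factor $\sigma$.

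> **Algorithm 1** A nearly shortest soft coupling
>
> **Input:** target $q$ with $\Omega=\{q>0\}$, budget $m$, slack $\alpha>1$.
>
> **Stage 0: Width.** Choose $\sigma$ so that $\alpha^{d+2}\theta_d|\Omega|b^d=m$.
>
> **Stage 1: Means.** Shrink a stationary cubature of intensity at most $\alpha\theta_d$ by the factor $\alpha b$. Fix a compact neighborhood of $\overline\Omega$ of volume at most $\alpha|\Omega|$. Choose a realization with at most $m$ points in that neighborhood, and use those points as means.
>
> **Stage 2: Weights.** Maximize $\int q\log p$ over the weights, and couple by (2.2).

Stage 1 is possible because the expected number of points is at most $m$.

### 3.3. Theoretical Analysis

**Assumption 1.** *The density $q$ belongs to $C_c^\infty(\mathbb R^d)$, the boundary of $\Omega=\{q>0\}$ has measure zero, and $|\partial^\kappa q|\le C_{\kappa,\delta}\,q^{1-\delta}$ for every multi-index $\kappa$ and every $\delta\in(0,1)$.*

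This covers every finite mixture of affine images of the bump $\exp(-1/(1-|x|^2))\mathbb 1_{|x|<1}$, whether the bumps overlap or not. Throughout, $q$ and $d$ are fixed and $m\to\infty$.

**Theorem 3.1.** *Under Assumption 1:*

1. $\mathcal L_m^{\rm cond}\asymp m^{-1/d}$.
2. $\mathcal L_m^{\rm hard}\asymp m^{-4/(3d)}$. *Hard couplings attain this order only if $\sigma\asymp m^{-2/(3d)}$.*
3. $\mathcal L_m^{\rm all}\asymp m^{-2/d}$.

The proof is in Secs. 6.1 and 6.2. The lower bound in item 3 covers mode-dependent covariances and assignments computed from side information. Our main result shows that soft assignment comes within a logarithm of this bound, and that the logarithm is necessary.

**Theorem 3.2.** *Under Assumption 1,*

$$\mathcal L_m^{\rm soft}\sim\frac{\|\nabla q\|_1}{2\pi^2d}\left(\frac{\theta_d|\Omega|}{m}\right)^{2/d}\log m.$$

*Every sequence of soft couplings with at most $m$ modes and $\mathrm{Len}\sim\mathcal L_m^{\rm soft}$ has the following properties.*

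1. *The width satisfies $\sigma^2\sim(\pi^2d)^{-1}(\theta_d|\Omega|/m)^{2/d}\log m$.*
2. *The measures $\frac1m\sum_k\delta_{\mu_k}$ converge weakly to the uniform distribution on $\Omega$.*
3. *Let $d=8$, and let $X$ be uniform on $\Omega$. The random measures*

$$\lambda_\sigma=\frac{b^d}{q(X)}\sum_kc_k\,\delta_{b(X-\mu_k)} \tag{3.3}$$

*are tight in the vague topology. Every limit in law is almost surely $16$ times the counting measure of an isometric copy of $\sqrt2E_8$.*

The proof is in Secs. 6.4 and 6.5. The upper bound rests on the following description of the flow, which needs no lattice structure.

**Theorem 3.3.** *Let Assumption 1 hold. Consider soft couplings with $\sigma\to0$, means in a fixed ball, and $\|p-q\|_1=O(\sigma^{2+\epsilon})$ for some $\epsilon>0$. Then*

$$\sup_{0\le t\le1}\big\|j_t-(1-2t)\sigma^2\nabla q\big\|_1=o(\sigma^2),\qquad\text{and so}\qquad \mathrm{Len}\sim\tfrac12\sigma^2\|\nabla q\|_1.$$

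The proof is in Sec. 6.3. To leading order, the flow climbs the score of the target and then returns. It remains to evaluate $\theta_d$.

**Proposition 3.4.** *In every dimension, $2^{-d}\omega_d\le\theta_d\le\omega_d$. Moreover $\theta_1=1$, $\theta_8=2^{-4}$ and $\theta_{24}=2^{-24}$. A stationary cubature on $\mathbb R^8$ of intensity $2^{-4}$ is almost surely $16$ times the counting measure of an isometric copy of $\sqrt2E_8$.*

The proof is in Sec. 6.6 and does not use the theorems above.

## 4. Consequences

### 4.1. Explicit Constants

Write $\mathcal L_m^{\rm soft}\sim C_d\,\|\nabla q\|_1(|\Omega|/m)^{2/d}\log m$. Proposition 3.4 determines $C_d$ within a factor of $4$ in every dimension, and exactly in three.

| $d$ | 1 | 8 | 24 |
|---|---|---|---|
| $C_d$ | $1/(2\pi^2)$ | $1/(32\pi^2)$ | $1/(192\pi^2)$ |
| Optimal lattice of means | $\mathbb Z$ | $E_8$ | Leech |

Table 2. Exact constants for soft assignment.

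The planar certificate announced in the preprint [19], inserted in (6.8), would add $C_2=\sqrt3/(8\pi^2)$ with the hexagonal lattice.

### 4.2. Overlap Shortens the Flow

To reach length $\ell$, the number of modes needed is of order $\ell^{-d}$ with conditioning, $\ell^{-3d/4}$ with hard assignment, and $(\ell^{-1}\log\ell^{-1})^{d/2}$ with soft assignment. The last is roughly the square root of the first.

In both unconditioned Gaussian designs, the optimal width exceeds the spacing $m^{-1/d}$ by an unbounded factor. If a hard coupling matches its width to that spacing, (6.2) shows that its length remains at least of order $m^{-1/d}$.

### 4.3. Scope

We report no experiments. The results concern exact velocity fields, full-dimensional targets, and many modes in a fixed dimension. The ImageNet setting of [1] is far from this regime. In particular, our results do not contradict the observations there that soft and hard assignment behave alike and that conditioning improves FID.

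Algorithm 1 fits only the weights by likelihood, and we do not claim that a full EM fit minimizes length. If each soft mode may have its own covariance, our bounds place the optimum between the orders $m^{-2/d}$ and $m^{-2/d}\log m$, and we do not determine where.

## 5. Conclusion

When the number of modes grows for a fixed target, the three variants of mode coupling separate polynomially. The gain over the quantization scale comes from cancellation between neighboring modes, and conditioning on the mode removes it. Soft assignment attains the best possible exponent. Its exact constant is set by the fewest Gaussians that still form a nearly flat sum at the midpoint of the flow.

## 6. Proofs

Put $h=m^{-1/d}$. Constants $c,C>0$ may depend on $q$, $d$, and fixed auxiliary functions and exponents, but not on the coupling. We write $W_1$ for the 1-Wasserstein distance.

### 6.1. General Couplings and Mode Conditioning

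**Lemma 6.1.** *Every $m$-mode coupling satisfies the following.*

*(a) If $f$ is 1-Lipschitz, then $|\mathbb Ef(Z_t)-\mathbb Ef(Z_s)|$ and $\mathbb E[f(Z_0)+f(Z_1)-2f(Z_{1/2})]$ are at most $\mathrm{Len}$. In particular, $W_1(\rho_t,q)\le\mathrm{Len}$. For the conditioned length, $f$ may also depend on $K$.*

*(b) There is $c_0=c_0(q)>0$ such that $\mathbb P(|Z_1-Y|\le c_0h)\le\frac12$ whenever $Y$ and $Z_1$ are independent given $K$. In particular, $W_1(\nu,q)\ge c_0h/2$ for every $\nu$ with at most $m$ atoms.*

*(c) $\mathrm{Len}\ge ch^2$. For hard and soft couplings, also $\mathrm{Len}\ge c\min(\sigma^2,1)$.*

*Proof.* (a) For smooth $f$ we have $\frac d{dt}\mathbb Ef(Z_t)=\mathbb E[\nabla f(Z_t)\cdot u_t(Z_t)]$. Integrate over $[s,t]$, or over the two halves of $[0,1]$. General $f$ follow by uniform approximation. The conditioned case is the same argument given $K$.

(b) Let $\pi_k$ be the law of $Y$ given $K=k$. Then

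$$\mathbb P(|Z_1-Y|\le r)=\sum_k\int\mathbb P(K=k,\ |Z_1-y|\le r)\,\pi_k(dy)\le m\|q\|_\infty\omega_dr^d.$$

(c) Take $f(x)=\sqrt{1+|x|^2}$. For $z\in\Omega$ and a unit vector $e$, the function $r\mapsto f(z)+f(z+re)-2f(z+re/2)$ is nondecreasing on $[0,\infty)$ by convexity. It is at least $cr^2$ on $[0,1]$, because $f$ is uniformly convex on bounded sets. So (a) gives $\mathrm{Len}\ge c\,\mathbb E\min(|V|^2,1)$.

The first claim now follows from (b) with $Y=Z_0$. For the second, given $(K,Z_1)$ the density of $V$ is at most $(2\pi\sigma^2)^{-d/2}$, so $\mathbb P(|V|\le c\sigma)\le\frac12$. ∎

**Proof of Theorem 3.1, item 1.** For the upper bound, cover $\Omega$ by at most $m$ lattice cubes of side $Ch$, and use the hard coupling with their centers and $\sigma=h$. Its conditioned length is at most $\mathbb E|V|\le Ch$.

For the lower bound, let $\ell$ be the conditioned length and let $\mu_k$ be the centers of the source modes. Put

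$$A=Z_0-\mu_K,\quad B=Z_1-\mu_K,\quad r=c_0h,\quad \alpha=\min(|A|,r),\quad\beta=\min(|B|,r).$$

Let $\bar\alpha,\bar\beta$ be the conditional means of $\alpha,\beta$ given $K$. Lemma 6.1(a), applied to $\pm\min(|x-\mu_K|,r)$ with a sign depending on $K$, gives $\mathbb E|\bar\alpha-\bar\beta|\le\ell$. Lemma 6.1(b) gives $\mathbb E\bar\beta\ge r/2$.

Given $K$, the vector $A$ is symmetric and independent of $B$. Hence $\mathbb E|A+B|\le\mathbb E\sqrt{|A|^2+|B|^2}$. Applying Lemma 6.1(a) to $|x-\mu_K|$ yields

$$\ell\ge\mathbb E\big[|A|+|B|-|A+B|\big]\ge\tfrac12\mathbb E\min(|A|,|B|)\ge\frac{\mathbb E[\bar\alpha\bar\beta]}{2r}\ge\frac{\mathbb E\bar\beta^2-r\ell}{2r}\ge\frac r8-\frac\ell2.$$

So $\ell\ge r/12$. ∎

**Proof of Theorem 3.1, item 3.** The lower bound is Lemma 6.1(c).

For the upper bound, fix an even Schwartz probability density $\varphi$ with $\hat\varphi$ supported in $B_{1/3}$. For $k\in\mathbb Z^d$ put $\mathbb P(K=k\mid Z_1)=\varphi(Z_1/\eta-k)$, and let $Z_0=\eta(K+\xi)$ with an independent $\xi\sim\varphi$. By Poisson summation these probabilities sum to one, and the conditional density of $Z_0$ given $Z_1=z_1$ is

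$$\eta^{-d}\sum_k\varphi(z_1/\eta-k)\,\varphi(z_0/\eta-k)=\eta^{-d}(\varphi*\varphi)\big((z_1-z_0)/\eta\big).$$

Thus $V$ is centered and independent of $Z_1$. It follows that

$$j_t(x)=\mathbb E\big[V\big(q(x+(1-t)V)-q(x)\big)\big],\qquad\|j_t\|_1\le\|\nabla q\|_1\,\mathbb E|V|^2\le C\eta^2.$$

Now merge all $k$ with $\operatorname{dist}(\eta k,\Omega)>1$ into one mode, on which $Z_0=0$. The affected event $E$ has probability $O(\eta^n)$ for every $n$. The norm $\|j_t\|_1$ changes by at most $\mathbb E[(|V|+|Z_1|)\mathbb 1_E]=O(\eta^2)$. There remain $O(\eta^{-d})$ modes, so we may take $\eta=Ch$. ∎

### 6.2. Hard Assignment

We prove item 2 of Theorem 3.1. Let $\mu(x)$ be the nearest mean, $v(x)=x-\mu(x)$, and $g(x)=|v(x)|$. With $Y_s=Z_1-s\,v(Z_1)$ and $\varepsilon=s\sigma$, we have

$$Z_{1-s}=Y_s+\varepsilon G,\qquad V=v(Z_1)-\sigma G.$$

**Lower bound.** If $\sigma>1$, then $\mathrm{Len}\ge c$ by Lemma 6.1(c). So assume $\sigma\le1$ and $\mathrm{Len}\le1$. Then $W_1(\nu,q)\le1+\sqrt d$. Hence some mean lies in a fixed ball, and $|\mu(x)|\le C(1+|x|)$.

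Almost everywhere, $\mu$ is the gradient of the convex function $\Phi(x)=\max_k(x\cdot\mu_k-|\mu_k|^2/2)$. The Hessian of $\Phi$ is a positive semidefinite matrix measure. Its mass on a fixed ball is therefore bounded by $C\int\zeta\,\Delta\Phi=-C\int\nabla\zeta\cdot\mu\le C$, where $\zeta$ is a fixed cutoff. So for each fixed ball $B$,

$$\int_B|v(y+z)-v(y)|\,dy\le C|z|\qquad(z\in\mathbb R^d). \tag{6.1}$$

For $|z|\le1$ this is the translation estimate for functions of bounded variation. For $|z|>1$ it follows from linear growth.

Let $0\le\tau\le s\le\frac12$. The point $Y_\tau$ lies in the Voronoi cell of $Z_1$. So $v(Y_\tau)=(1-\tau)v(Z_1)$, and $Y_\tau$ has density at most $2^d\|q\|_\infty$, supported in a fixed ball. Since $\nabla g=v/|v|$ almost everywhere,

$$v(y)\cdot\nabla g(y+z)\ge|v(y)|-2|v(y+z)-v(y)|.$$

Put $g_\varepsilon=g*\phi_\varepsilon$. Together with (6.1), this gives

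$$\mathbb Eg_\varepsilon(Z_1)-\mathbb Eg_\varepsilon(Y_s)=\int_0^s\frac{\mathbb E[v(Y_\tau)\cdot\nabla g(Y_\tau+\varepsilon G)]}{1-\tau}\,d\tau\ge s\big(\mathbb Eg(Z_1)-C\varepsilon\big).$$

The heat equation and one integration by parts give $|\mathbb Eg_\varepsilon(Z_1)-\mathbb Eg(Z_1)|\le\frac12\varepsilon^2\|\nabla q\|_1$. Also $\mathbb Eg_\varepsilon(Y_s)=\mathbb Eg(Z_{1-s})$. By Lemma 6.1(a,b),

$$\mathrm{Len}\ge\mathbb Eg(Z_1)-\mathbb Eg(Z_{1-s})\ge s\,(c_0h/2-Cs\sigma).$$

Choose $s=\min(\frac12,c'h/\sigma)$ with $c'$ small, and combine with Lemma 6.1(c):

$$\mathrm{Len}\ge c\max\big\{\sigma^2,\ \min(h,h^2/\sigma)\big\}\ge ch^{4/3}. \tag{6.2}$$

This also shows that $\mathrm{Len}=O(h^{4/3})$ forces $\sigma\asymp h^{2/3}$.

**Upper bound.** Choose $\eta\asymp h$ so that at most $m$ Voronoi cells of $\eta\mathbb Z^d$ meet $\Omega$. Use their centers as means, and let $\sigma\le1$. Let $\langle\cdot\rangle$ denote the average over the offset $v\in[-\eta/2,\eta/2)^d$, and put

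$$S_v=\eta^d\sum_{y\in v+\eta\mathbb Z^d}q(y)\,\delta_y.$$

Then $\langle S_v\rangle=q$. Decomposing according to the offset and integrating out $G$ gives

$$j_{1-s}(x)=\Big\langle\big(v\,S_v*\phi_\varepsilon+s\sigma^2\,S_v*\nabla\phi_\varepsilon\big)(x+sv)\Big\rangle. \tag{6.3}$$

Let $e_v=(S_v-q)*\phi_\varepsilon$ and $M=\min\{1,(\eta/\varepsilon)^{d+1}\}$. We claim that $\|\nabla^ie_v\|_1\le C\varepsilon^{-i}M$ for $i=0,1,2$.

The bound with $1$ in place of $M$ holds because $S_v$ has bounded mass. For the other bound, Poisson summation shows that a Riemann sum of $F\in C_c^\infty$ with mesh $\eta$ has error at most $C\eta^{d+1}\|\nabla^{d+1}F\|_1$. Apply this to $F(y)=q(y)\nabla^i\phi_\varepsilon(x-y)$ and integrate over $x$.

If $S_v$ is replaced by $q$ in (6.3), the result has norm at most $C(\eta^2+\sigma^2)$, because $\langle v\rangle=0$. Since $\langle e_v\rangle=0$, the remainder equals

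$$\big\langle v\,e_v(\cdot+sv)\big\rangle+s\sigma^2\big\langle\nabla e_v(\cdot+sv)-\nabla e_v\big\rangle.$$

Its norm is at most $C\eta M+Cs^2\sigma^2\eta\,\varepsilon^{-2}M\le C\eta M$. Finally, $\int_0^1M\,ds\le2\eta/\sigma$. Hence $\mathrm{Len}\le C(\sigma^2+h^2/\sigma)$, and we take $\sigma=h^{2/3}$. ∎

### 6.3. Kernel Estimates and Proof of Theorem 3.3

From now on $\sigma\to0$, with $L$ and $b$ as in (3.2). We write $X\lessapprox Y$ for $X\le CL^CY$. The choice of $b$ gives

$$\hat\phi_{r\sigma}(b\xi)=\sigma^{2r^2|\xi|^2}.$$

Let $\chi$ be a fixed smooth function which, together with all its derivatives, grows at most polynomially. Define the kernel $D=D[\chi,s]$ by $\hat D(b\xi)=\chi(\xi)\sigma^{s|\xi|^2}$.

**Lemma 6.2.** *Suppose that either (i) $1\le s\le2$ and $\chi=0$ on $B_a$, or (ii) $-1\le s\le0$ and $\chi=0$ outside $B_a$. Then for every $n$, uniformly in $s$ and $x$,*

$$|D(x)|+b^{-1}|\nabla D(x)|\lessapprox\sigma^{sa^2}\,b^d(1+b|x|)^{-n}.$$

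*Proof.* Every derivative of order at most $n$ of $\chi(\xi)\sigma^{s|\xi|^2}$ vanishes off the support of $\chi$ and is bounded by $CL^n(1+|\xi|)^C\sigma^{s|\xi|^2}$. In both cases the integral of its absolute value is at most $CL^n\sigma^{sa^2}$. Integrate by parts in the Fourier inversion formula. For the gradient, replace $\chi$ by $2\pi i\xi_j\chi$. ∎

A soft coupling and its reference coupling have the same conditional law given $Z_1$. So for every function $H$ of $(Z_0,Z_1)$,

$$|\mathbb EH-\mathbb E^*H|\le\int|q-p|(x)\ \mathbb E^*\big[|H|\ \big|\ Z_1=x\big]\,dx. \tag{6.4}$$

**Proof of Theorem 3.3.** We may assume $\epsilon\le\frac12$. Apply (6.4) to $H=\psi(Z_t)\cdot V$ with $|\psi|\le1$. Since the means are bounded and $p$ has Gaussian tails of width $\sigma$,

$$\|j_t-j_t^*\|_1\le C\int(1+|x|)\,|p-q|=O(\sigma^{2+\epsilon}).$$

By (3.1), it remains to show that $\nabla p_t\to\nabla q$ in $L^1$, uniformly in $t$.

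Choose $1<a<a'<\sqrt{1+\epsilon}$ and an even $\chi\in C_c^\infty(B_{a'})$ equal to $1$ on $B_a$. With $s=2r_t^2\in[1,2]$, put $D=D[\chi,s-2]$ and $T=D[1-\chi,s]$. Comparing Fourier transforms gives $p_t=p*D+\nu*T$. The kernel $D$ is even and has integral $1$. By Lemma 6.2,

$$\begin{aligned}\|\nabla p_t-\nabla q\|_1&\le\|\nabla T\|_1+\|p-q\|_1\|\nabla D\|_1+C\int|x|^2|D|\\&\lessapprox\sigma^{a^2-1}+\sigma^{1+\epsilon-a'^2}+\sigma^{2-a'^2}.\end{aligned}$$

All three exponents are positive. The formula for the length follows from $\int_0^1|1-2t|\,dt=\frac12$. ∎

### 6.4. Upper Bound in Theorem 3.2

There is a nonnegative $f\in\mathcal B$ with $f\ge1$ near the origin. Testing against its translates shows that every cubature satisfies

$$\sup_x\lambda(x+B_1)\le C. \tag{6.5}$$

Run Algorithm 1 with a fixed $\alpha>1$. Choose $0<\epsilon\le\frac12$ and $a>0$ with $1+\epsilon<a^2<\alpha^2$. Let $\lambda$ be the shrunken realization, with its masses multiplied by $(\alpha b)^{-d}$. It integrates exactly every $f$ with $\hat f\in C_c^\infty(B_{\alpha b})$. By (6.5), it gives mass $O(b^{-d})$ to every ball of radius $1/b$.

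**Gaussian moments.** For $|\kappa|\le8$ and uniformly in $x$,

$$\int\Big(\frac{y-x}\sigma\Big)^\kappa\phi_\sigma(y-x)\,\lambda(dy)=\mathbb EG^\kappa+O(\sigma^{2+2\epsilon}). \tag{6.6}$$

Indeed, the Fourier transform of $(y/\sigma)^\kappa\phi_\sigma(y)$ at $b\xi$ is a fixed polynomial in $\sqrt L\,\xi$ times $\sigma^{2|\xi|^2}$. Split it using $\chi\in C_c^\infty(B_\alpha)$ with $\chi=1$ on $B_a$. The low-frequency part is integrated exactly and contributes $\mathbb EG^\kappa$. By Lemma 6.2(i), the other part contributes $\lessapprox\sigma^{2a^2}$.

**A comparison mixture.** Take a smooth cutoff $0\le\zeta\le1$ that equals $1$ on $\Omega$ and is supported in the neighborhood used in Stage 1. Put

$$\tilde q=q-\tfrac12\sigma^2\Delta q+\sigma^5\zeta,\qquad\tilde p=(\tilde q\lambda)*\phi_\sigma.$$

Assumption 1 with $\delta=\epsilon/5$ gives $|\partial^\kappa q|\le C_\kappa\sigma^{-\epsilon}(q+\sigma^5)$. It also shows that all derivatives of $q$ vanish off $\Omega$. Hence $\tilde q\ge0$ for small $\sigma$.

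Expand $\tilde q(y)$ about $x$ to order seven, with remainder $O(|y-x|^8)$, and apply (6.6). The terms $\pm\frac12\sigma^2\Delta q$ cancel, leaving

$$\tilde p=q+\sigma^5\zeta+O(\sigma^{2+\epsilon}q+\sigma^7).$$

On $\Omega$ this gives $\tilde p\ge\frac12(q+\sigma^5)$ and $(q-\tilde p)^2/\tilde p\le C(\sigma^{4+2\epsilon}q+\sigma^5)$. Off $\Omega$ we have $\tilde p=O(\sigma^5)$, with Gaussian tails outside a bounded set. Therefore

$$\mathrm{KL}\Big(q\,\Big\|\,\frac{\tilde p}{\int\tilde p}\Big)\le\int\Big(q\log\frac q{\tilde p}-q+\tilde p\Big)\le\int\frac{(q-\tilde p)^2}{\tilde p}\le C\sigma^{4+2\epsilon}.$$

**The fitted mixture.** The normalized $\tilde p$ is a competitor in Stage 2. So the maximum likelihood mixture $p$ has $\mathrm{KL}(q\|p)\le C\sigma^{4+2\epsilon}$, and Pinsker's inequality gives $\|p-q\|_1=O(\sigma^{2+\epsilon})$. After discarding zero weights, it satisfies (2.2). Theorem 3.3 gives $\mathrm{Len}\sim\frac12\sigma^2\|\nabla q\|_1$.

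By Stage 0, $L\sim\frac1d\log m$, and

$$\sigma^2=\frac L{\pi^2b^2}\sim\frac{\log m}{\pi^2d}\Big(\frac{\alpha^{d+2}\theta_d|\Omega|}m\Big)^{2/d}.$$

Letting $\alpha\downarrow1$ proves the upper bound. ∎

### 6.5. Lower Bound and Structure in Theorem 3.2

By Sec. 6.4, it suffices to consider sequences of soft couplings with $\mathrm{Len}\le Ch^2\log m$. Lemma 6.1(c) gives $\sigma^2\le C\,\mathrm{Len}$. Since $\rho_0=p$, Lemma 6.1(a,b) gives

$$c_0h/2\le W_1(\nu,q)\le\sigma\sqrt d+\mathrm{Len},$$

so $\sigma\ge ch$. Consequently,

$$L\sim\tfrac1d\log m,\qquad c\sigma^2\le\mathrm{Len}\lessapprox\sigma^2.$$

**Step 1: a short flow has small ripples at its midpoint.** Take $\chi\in C_c^\infty$ equal to $1$ on $B_1$, and put $A=D[\chi,0]$. Lemma 6.2 gives $\|p_t-p_t*A\|_1\lessapprox\sigma$ and $\|q-q*A\|_1\lessapprox\sigma$. Moreover,

$$\|(\rho_t-q)*A\|_1\le\|\nabla A\|_1\,W_1(\rho_t,q)\le Cb\,\mathrm{Len}\lessapprox\sigma.$$

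Thus $\|p_t-q\|_1\lessapprox\sigma+\|p_t-\rho_t\|_1$. At $t=0$ the last term vanishes. At $t=\frac12$ it is at most $\|p-q\|_1$, by (6.4). Hence

$$\|p-q\|_1\lessapprox\sigma,\qquad\|p_{1/2}-q\|_1\lessapprox\sigma. \tag{6.7}$$

**Step 2: long training segments are negligible.** We show that

$$\mathcal E:=\int|q-p|(x)\ \mathbb E^*\big[|V|^2\mid Z_1=x\big]\,dx=o(\mathrm{Len}).$$

Define $R\ge0$ by

$$R(x)^2=-2\sigma^2\log\sum_kc_ke^{-|x-\mu_k|^2/2\sigma^2}.$$

Since $\sum_kw_k(x)e^{|x-\mu_k|^2/2\sigma^2}=e^{R(x)^2/2\sigma^2}$, Jensen's inequality gives $\sum_kw_k|x-\mu_k|^2\le R^2$. This has two consequences. First, $\mathbb E^*[|V|^2\mid Z_1=x]\le R(x)^2+d\sigma^2$. Second, $R$ is 1-Lipschitz, because $R\nabla R=\sum_kw_k(x-\mu_k)$.

For every $k$ we have $R(x)^2\le|x-\mu_k|^2+2\sigma^2\log(1/c_k)$. Therefore

$$\int e^{R^2/4\sigma^2}p\le2^{d/2}\sum_k\sqrt{c_k}\le2^{d/2}\sqrt m.$$

Put $R_0=\sigma L$. Since $\log m=O(L)$, the last bound gives $\int_{R>R_0}(R+R^2)\,p=O(\sigma^3)$. Applying Lemma 6.1(a) to $(R-R_0)_+$ then yields

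$$\int(R-R_0)_+\,q\le C\,\mathrm{Len}.$$

This forces $\sup_\Omega R\to0$. Indeed, if $R(x)\ge\delta$ at some $x\in\Omega$, then for small $\sigma$ we have $R-R_0\ge\delta/3$ on $x+B_{\delta/2}$. The $q$-mass of this ball is bounded below uniformly in $x\in\overline\Omega$, by compactness.

On $\Omega\cap\{R>2R_0\}$ we have $R^2\le2(R-R_0)\sup_\Omega R$. Using (6.7),

$$\mathcal E\le(4R_0^2+d\sigma^2)\|p-q\|_1+O(\sigma^3)+C\,\mathrm{Len}\,\sup_\Omega R=o(\mathrm{Len}).$$

**Step 3: the length is bounded below by the width.** Fix $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $|\psi|\le1$, and put $J(t)=\mathbb E[\psi(Z_t)\cdot V]$. Then

$$|J(t)|\le\|j_t\|_1,\qquad J'(t)=\mathbb E[V^\top\nabla\psi(Z_t)V].$$

Under the reference coupling, $V\sim\mathcal N(0,2\sigma^2I)$ is independent of $Z_{1/2}$, and $|Z_t-Z_{1/2}|\le|V|$. By (6.4), Step 2 and (6.7), uniformly in $t$,

$$J'(t)=2\sigma^2\int p_{1/2}\operatorname{div}\psi+O(\sigma^3+\mathcal E)=2\sigma^2\int q\operatorname{div}\psi+o(\mathrm{Len}).$$

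It follows that

$$\mathrm{Len}\ge\int_0^{1/2}\big(J(t+\tfrac12)-J(t)\big)\,dt=\tfrac12\sigma^2\int q\operatorname{div}\psi+o(\mathrm{Len}).$$

The supremum of $\int q\operatorname{div}\psi$ over such $\psi$ is $\|\nabla q\|_1$. Hence $\liminf\mathrm{Len}/\sigma^2\ge\frac12\|\nabla q\|_1$.

**Step 4: small ripples require many means.** Let $U\subset\Omega$ be open and nonempty, let $X$ be uniform on $U$, and define $\lambda_\sigma$ by (3.3). Let $N(U)$ be the number of means within distance $\sqrt d/b$ of $U$. We claim that the $\lambda_\sigma$ are tight, and that the limit $\lambda$ along any convergent subsequence is a stationary cubature with

$$\text{intensity}\le\liminf\frac{N(U)}{|U|\,b^d},$$

where the limit inferior is taken along that subsequence.

*Tightness.* Put $M_\sigma=\int(1+|y|)^{-d-1}\lambda_\sigma(dy)$. A change of variables gives $\mathbb E[q(X)M_\sigma]\le C/|U|$. The variable $q(X)$ is positive and its law is fixed. So $M_\sigma$, and with it $\lambda_\sigma$, is tight. Passing to a further subsequence and using Skorokhod's representation, we may assume that $(\lambda_\sigma,M_\sigma)$ converges almost surely. Then $\int(1+|y|)^{-d-1}d\lambda<\infty$, and $\int f\,d\lambda_\sigma\to\int f\,d\lambda$ for every Schwartz function $f$.

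*Exactness.* Let $f\in\mathcal B$, with $\hat f$ supported in $B_a$ for some $a<1$. The kernel $D=D[\hat f,-1]$ satisfies $\phi_{\sigma/\sqrt2}*D=b^df(b\,\cdot)$ and $\int D=\int f$. Thus $q(X)\int f\,d\lambda_\sigma=(p_{1/2}*D)(X)$. By (6.7) and Lemma 6.2(ii),

$$\Big\|p_{1/2}*D-q\int f\Big\|_1\le\|p_{1/2}-q\|_1\|D\|_1+\|\nabla q\|_1\int|x||D|\lessapprox\sigma^{1-a^2}\to0.$$

So $\int f\,d\lambda=\int f$ almost surely. The space $\mathcal B$ is separable for the norm $\sup_y(1+|y|)^{d+1}|f(y)|$. Hence $\lambda$ is almost surely a cubature.

*Stationarity.* Translating $\lambda_\sigma$ by $y$ amounts to replacing $X$ by $X+y/b$, up to the factor $q(X+y/b)/q(X)$. This factor tends to $1$. The total variation distance between the laws of $X$ and $X+y/b$ tends to $0$.

*Intensity.* The expected number of atoms of $\lambda_\sigma$ in $(0,1)^d$ is at most $N(U)/(|U|b^d)$. The number of support points in an open set is lower semicontinuous under vague convergence. Fatou's lemma completes the claim.

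By the definition of $\theta_d$, the claim implies $N(U)\ge(1-o(1))\,\theta_d|U|b^d$.

**Step 5: conclusion.** Taking $U=\Omega$ gives $m\ge(1-o(1))\,\theta_d|\Omega|b^d$. By (3.2) and $L\sim\frac1d\log m$, this reads

$$\sigma^2\ge(1-o(1))\,\frac{\log m}{\pi^2d}\Big(\frac{\theta_d|\Omega|}m\Big)^{2/d}.$$

Together with Step 3, this is the required lower bound.

If $\mathrm{Len}\sim\mathcal L_m^{\rm soft}$, both inequalities are asymptotic equalities. This proves item 1, and shows that $m\sim\theta_d|\Omega|b^d$.

For an open set $O$, apply Step 4 to sets $U$ compactly contained in $O\cap\Omega$. This gives

$$\liminf\frac1m\#\{k:\mu_k\in O\}\ge\frac{|O\cap\Omega|}{|\Omega|}.$$

The measures in item 2 have mass at most $1$, so item 2 follows from the portmanteau theorem.

Finally, with $U=\Omega$, every limit of $\lambda_\sigma$ is a stationary cubature of intensity $\theta_d$. Item 3 follows from Proposition 3.4. ∎

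### 6.6. Proof of Proposition 3.4

**Upper bounds.** Take a lattice with minimal distance $1$ and covolume $\tau$. Its dual, with weights $1/\tau$ and a uniform random shift, is a stationary cubature of intensity $\tau$. The lattices $\mathbb Z$, $E_8/\sqrt2$, and the Leech lattice scaled by $\frac12$ give $\tau=1$, $2^{-4}$ and $2^{-24}$. The Minkowski–Hlawka theorem provides a lattice packing of density at least $2^{-d}$, which gives $\tau\le\omega_d$.

**Lower bounds.** We follow [16]. Let $\lambda$ be a stationary cubature of finite intensity $\theta$, so that it is purely atomic. Its mean measure is a multiple of Lebesgue measure, and exactness makes that multiple $1$. Define

$$\int f\,d\Gamma=\mathbb E\int_{[0,1)^d}\int f(y-x)\,\lambda(dy)\,\lambda(dx).$$

The measure $\Gamma$ is tempered by (6.5), and positive definite by stationarity. By the Bochner–Schwartz theorem, $\hat\Gamma$ is a positive measure. Since $\int f\,d\Gamma=\int f$ for $f\in\mathcal B$, we have $\hat\Gamma=\delta_0$ on $B_1$. Cauchy–Schwarz gives

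$$\Gamma(\{0\})=\mathbb E\sum_{x\in[0,1)^d}\lambda(\{x\})^2\ge\frac1\theta.$$

Let $F$ be a real, even Schwartz function with $F\le0$ outside $B_1$ and $\hat F\ge0$. Then

$$\frac{\hat F(0)}\theta\le\int\hat F\,d\Gamma=\int F\,d\hat\Gamma\le F(0). \tag{6.8}$$

Take $F=\psi*\psi$, where $\psi\in C_c^\infty(B_{1/2})$ is even and approaches $\mathbb 1_{B_{1/2}}$ in $L^2$. This gives $\theta_d\ge2^{-d}\omega_d$, and in particular $\theta_1=1$.

For $(d,r)=(8,\sqrt2)$ and $(24,2)$, the papers [14, 15] construct radial Schwartz functions $g$ with $g(0)=\hat g(0)=1$, $\hat g\ge0$, and $g(x)\le0$ for $|x|\ge r$. Taking $F=g(r\,\cdot)$ in (6.8) gives $\theta_d\ge r^{-d}$, as required.

**Equality for $d=8$.** By [14, Theorem 3], $\hat g(x)$ can vanish only when $|x|^2$ is a positive even integer. If $\theta=2^{-4}$, equality holds throughout (6.8). So almost surely all atoms have mass $16$, and all squared distances between atoms lie in $4\mathbb Z$.

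Fix an atom $x_0$. The vectors $(x-x_0)/\sqrt2$, with $x$ ranging over the atoms, have even squared norms and integer inner products. They span $\mathbb R^8$, since otherwise (6.5) would contradict exactness for a test function translated far from their affine span. They therefore generate an even lattice $\Lambda$, whose covolume is at least $1$, and

$$\lambda\le\lambda':=16\sum_{y\in x_0+\sqrt2\Lambda}\delta_y.$$

Test this inequality against $f(\cdot/R)$, where $f\in\mathcal B$ is nonnegative and nonzero, and let $R\to\infty$. This shows that $\Lambda$ has covolume at most $1$. So $\Lambda$ is even and unimodular of rank $8$, and hence isometric to $E_8$. Then $\lambda'$ is itself a cubature. The positive measure $\lambda'-\lambda$ annihilates every translate of $f$, so it is zero. ∎
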